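\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bH}{\bm H}
\newcommand{\bN}{\bm N}\newcommand{\bS}{\bm S}\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}\newcommand{\bPhi}{\bm\Phi}
\newcommand{\ba}{\bm a}\newcommand{\bc}{\bm c}\newcommand{\be}{\bm e}
\newcommand{\bv}{\bm v}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\calD}{\mathcal D}\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{On the Mutual Information of Compressive Sensing:\\ A Telescoping Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
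\maketitle

\begin{abstract}
We give a short derivation of the mutual information rate of the noisy linear model with a sparse input. The rate is the subject of the main theorem of Huleihel, Merhav and Shamai (arXiv:1403.5874), which asserts that it exists and gives an expression for it. We show that this expression is incorrect: it becomes negative at high signal-to-noise ratio. We prove the corrected theorem, in which the limit is the replica formula, for their full model, including sparsity patterns with memory and non-Gaussian sensing matrices with only two moments. The proof adds one measurement at a time to a penalized minimum over the strength of a Gaussian side channel. The unknown estimation error cancels from every increment, and the increments add up to the logarithm of a factorial. No interpolation path, differential equation or random matrix theory is needed. The same argument shows that memoryless patterns are optimal among all patterns of a given average sparsity.
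\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compressed sensing, a sparse vector $\bX\in\mathbb R^n$ is observed through $k$ noisy random linear measurements, with $k/n$ close to a sampling rate $q$. When $\bX$ carries a message, the basic figure of merit is the mutual information between the input and the measurements, divided by $n$. Its limit was predicted by the replica method \cite{Tanaka,GuoVerdu,Tulino}.

Huleihel, Merhav and Shamai \cite{HMS} studied this limit for Gaussian amplitudes placed on a random sparsity pattern, possibly with memory, and used it in several coding problems. Their main result \cite[Th.~1]{HMS} states that the limit exists and equals a certain saddle-point expression. On numerical grounds they identify that expression with the replica formula, and they use the two interchangeably. The two are in fact different, and the saddle-point expression can be negative (Theorem~\ref{th:false} below). The statement therefore cannot be proved as printed.\footnote{All references to \cite{HMS} are to the arXiv text of March 2014.} What we prove is the existence of the limit, in the generality of \cite{HMS}, with the replica formula as its value.

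For i.i.d.\ inputs, the replica formula already has several proofs. Korada and Macris \cite{KM} obtained the upper bound for binary inputs. Equality was established for Gaussian matrices, under conditions on the fixed points, by Reeves and Pfister \cite{RP} and, through spatial coupling, by Barbier, Macris, Dia and Krzakala \cite{BMDK}. The simplest general proof that we know is by adaptive interpolation \cite{BM,BKMMZ,BMMK}. It differentiates an interpolating model by Gaussian integration by parts and selects the path by a differential equation. It then bounds the Jacobian of the flow, so that overlap concentration, which is proved on average over a perturbation, can be used along the path. A separate argument covers non-Gaussian matrices. The Hamilton--Jacobi approach \cite{Mourrat,DM}, applied to generalized linear models in \cite{CX}, relies instead on a uniqueness theorem for a partial differential equation. There is also a short argument for inference models whose free energy is jointly convex in the channel strengths \cite[App.~B]{CCM}. We do not know such a property at finite $n$ when one of the parameters is the number of measurements.

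The goal of this paper is a proof that dispenses with this machinery. Let $I_j(r)$ be the information about $\bX$ in $j$ measurements together with a side observation $\sqrt r\bX+\bZ$, and consider
\[
J_j=\inf_{r>0}\Big\{I_j(r)+\frac{nr}2-\frac{k-j}2\log r\Big\}.
\]
Then $J_k$ is the mutual information we seek, while $J_0$ is the replica formula up to an explicit constant. If $\mu$ is the minimum mean square error (MMSE) per component at a minimizer $r$, then $r(1+\mu)=(k-j)/n$. One more measurement adds about $\frac12\log(1+\mu)$ to the information and exactly $\frac12\log r$ to the penalty. The total is $\frac12\log\frac{k-j}{n}$, \emph{whatever the value of $\mu$}. To justify the word ``about'' we need only a variance bound, one change of measure and the bivariate central limit theorem. The last of these handles non-Gaussian matrices at no extra cost.

Several ingredients are borrowed. The closest work is \cite{RP}, from which we take the one-measurement increments, their monotonicity, and their comparison with $\frac12\log(1+\mu)$. The penalized minimum replaces the MMSE fixed-point analysis and the single-crossing assumption of that paper. It is a discrete form of the Hopf--Lax comparison, and the idea of proving concentration only at a point of contact with a smooth function comes from the Hamilton--Jacobi literature \cite{Mourrat,DM}. An interpolation that is optimized as it proceeds is also used for spin glasses in \cite{AL}. Deducing concentration of overlaps from that of the free energy is standard \cite{KM,BM}; we do it by the change of measure used in information-spectrum converses \cite{VH}. The use of two samples to study a random projection goes back at least to \cite{DF} (see \cite{Reeves} for the present setting), and Lemma~\ref{lem:cont} is a variant of the Wasserstein continuity of entropy \cite{PW}.

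Section~\ref{sec:model} specifies the model. Section~\ref{sec:rates} states the results and carries out the telescoping argument. Section~\ref{sec:coding} gives a consequence for coding, and Section~\ref{sec:concl} concludes. The proof of the main theorem is completed in Appendix~\ref{app:main}, and the expression of \cite{HMS} is examined in Appendix~\ref{app:false}.

\section{Model and Problem Formulation}\label{sec:model}

Logarithms are natural, $\norm\cdot$ is the Euclidean norm, and $z_+=\max\{z,0\}$. The input has components $X_i=S_iU_i$, where the $U_i$ are i.i.d.\ $\calN(0,\sigma^2)$ and independent of the pattern $\bS\in\{0,1\}^n$. Write $m_S=\frac1n\sum_iS_i$. We assume that
\begin{equation}\label{pattern}
\text{the law of $\bS$ is permutation invariant, and $m_S\to p\in[0,1]$ in probability.}
\end{equation}
In \cite{HMS}, the probability of a pattern is proportional to $e^{nf(m_S)}$ for a smooth function $f$, and $m_a$ denotes the unique maximizer of $\mathcal H_2+f$, where $\mathcal H_2$ is the binary entropy. Since $\log\binom n{nm}=n\mathcal H_2(m)+O(\log n)$ uniformly in $m$, these patterns satisfy \eqref{pattern} with $p=m_a$. The limiting law of a single component is
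\[
P_p=(1-p)\delta_0+p\,\calN(0,\sigma^2).
\]

The output is
\begin{equation}
\bY=\bA\bH\bX+\bW ,
\end{equation}
where $\bA,\bH,\bX,\bW$ are independent and $\bW$ is standard Gaussian. The entries of the $n\times n$ matrix $\bH$ are i.i.d.\ copies of $\xi/\sqrt n$, with $\E\xi=0$ and $\E\xi^2=1$.\footnote{The law of $\xi$ may depend on $n$ as long as $\xi^2$ is uniformly integrable. Some such convention is necessary: entries that equal $\pm n$ with total probability $n^{-3}$, and vanish otherwise, have variance $1/n$ but give rate zero.} The matrix $\bA$ is diagonal, with $k$ ones and $n-k$ zeros, and $k/n\to q\in(0,1]$. As in \cite{HMS}, we regard $\bA$ as fixed. Drawing its diagonal i.i.d.\ Bernoulli$(q)$ changes the mutual information by only $O(\E|k-qn|)=O(\sqrt n)$, by \eqref{incr} below. The quantity of interest is
\begin{equation}\label{I1}
\calI_1=\limsup_{n\to\infty}\frac1nI(\bY;\bX\mid\bA,\bH).
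\end{equation}
Discarded rows produce pure noise, so we keep only the $k$ measurements $Y_l=\ba_l^T\bX+W_l$, and we write $\bPhi$ for the matrix with rows $\ba_1^T,\dots,\ba_k^T$.

\section{Mutual Information Rates}\label{sec:rates}

For a law $P$ with finite second moment, let $X_0\sim P$ and $Z\sim\calN(0,1)$ be independent, put $i_P(\eta)=I(X_0;\sqrt\eta X_0+Z)$, and define
\begin{equation}\label{RS}
\calR(P)=\min_{\eta>0}\Big\{i_P(\eta)+\frac q2\Big[\log\frac q\eta+\frac\eta q-1\Big]\Big\}.
\end{equation}

\begin{theorem}[the rate $\calI_1$]\label{th:main}
In the model of Section~\ref{sec:model}, the sequence in \eqref{I1} converges, and
\[
\calI_1=\calR(P_p).
\]
If instead the $X_i$ are i.i.d.\ with any law $P$ of finite second moment, it converges to $\calR(P)$.
\end{theorem}

We use the I--MMSE relation \cite{GSV}: if $\E\norm\bV^2<\infty$ and $\bZ$ is an independent standard Gaussian vector, then
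\begin{equation}\label{GSV}
\frac{d}{dr}I(\bV;\sqrt r\bV+\bZ)=\frac12\E\norm{\bV-\E[\bV\mid\sqrt r\bV+\bZ]}^2 .
\end{equation}
It shows that every minimizer in \eqref{RS} satisfies
\begin{equation}\label{fixed}
\eta\,\big[1+\mathrm{mmse}(X_0\mid\sqrt\eta X_0+Z)\big]=q .
\end{equation}
Hence $\calR(P_p)$ is the replica formula quoted in \cite[Claim~1]{HMS}, with the same rule for choosing among fixed points. The factor $q/2$ appears there as $q$, which is the normalization for the complex channel of \cite{Tulino}.

The core of the proof is a finite-length bound. It holds for \emph{any} input with $\rho=\frac1n\E\norm\bX^2<\infty$ and any $k\ge1$. With $\bZ$ an independent standard Gaussian vector, define
\begin{align*}
\calD_{j,r}&=(\ba_1,Y_1,\dots,\ba_j,Y_j,\ \sqrt r\bX+\bZ),&
I_j(r)&=I(\bX;\calD_{j,r}),\\
M_j(r)&=\tfrac1n\E\norm{\bX-\E[\bX\mid\calD_{j,r}]}^2\le\rho,&
\Delta_j(r)&=I_{j+1}(r)-I_j(r).
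\end{align*}
These quantities satisfy
\begin{equation}\label{incr}
I_j'(r)=\frac n2M_j(r),\qquad
\Delta_j(r)\le\Delta_{j-1}(r),\qquad
0\le\Delta_j(r)\le\frac12\log\big(1+M_j(r)\big).
\end{equation}
The first relation is \eqref{GSV}, applied conditionally on the $j$ measurements. For the others, write $\Delta_j(r)=\mathsf h(Y_{j+1}\mid\calD_{j,r},\ba_{j+1})-\mathsf h(W_{j+1})$, where $\mathsf h$ is differential entropy. Dropping one measurement from the conditioning gives the second relation. The third is the Gaussian bound on entropy, because $Y_{j+1}-\ba_{j+1}^T\E[\bX\mid\calD_{j,r}]$ has variance $1+M_j(r)$.

For $0\le j\le k$, let
\[
G_j(r)=I_j(r)+\frac{nr}2-\frac{k-j}2\log r,\qquad J_j=\inf_{r>0}G_j(r).
\]
If $j<k$, then $G_j$ tends to infinity at both ends of $(0,\infty)$. Choose any minimizer $r_j$ and put $\mu_j=M_j(r_j)$. The equation $G_j'(r_j)=0$ reads
\begin{equation}\label{foc}
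r_j(1+\mu_j)=\frac{k-j}n .
\end{equation}
Finally, let
\[
\epsilon_j=\tfrac12\log(1+\mu_j)-\Delta_j(r_j)\in[0,\rho/2]
\]
be the slack in the Gaussian bound at this point.

\begin{theorem}[telescoping bound]\label{th:tele}
For every input with finite second moment,
\begin{equation}\label{tele}
0\le J_0+\frac12\log\frac{k!}{n^k}-I(\bY;\bX\mid\bA,\bH)\le\sum_{j=1}^{k-1}\epsilon_j+\frac{1+\rho+\log k}2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $G_k$ is increasing, $J_k=I_k(0)=I(\bY;\bX\mid\bA,\bH)$. Also $G_{j+1}(r)-G_j(r)=\Delta_j(r)+\frac12\log r$. Use $r_j$ as a trial point for $J_{j+1}$ and for $J_{j-1}$. By \eqref{incr} and \eqref{foc},
\begin{align}
J_{j+1}-J_j&\le\Delta_j(r_j)+\tfrac12\log r_j=\tfrac12\log\tfrac{k-j}n-\epsilon_j,&&0\le j<k,\label{up}\\
J_j-J_{j-1}&\ge\Delta_{j-1}(r_j)+\tfrac12\log r_j\ge\tfrac12\log\tfrac{k-j}n-\epsilon_j,&&1\le j<k.\label{low}
\end{align}
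Summing \eqref{up} gives the left inequality. For the right one, sum \eqref{low} and use
$J_{k-1}\le G_{k-1}(1/n)\le J_k+\frac12(\rho+1+\log n)$.
\end{IEEEproof}

For an i.i.d.\ input, $I_0(r)=n\,i_P(r)$. Then $J_0/n$ is a finite concave function of $k/n>0$, hence a continuous one, and Stirling's formula gives
\begin{equation}\label{stirling}
\frac1n\Big(J_0+\frac12\log\frac{k!}{n^k}\Big)\longrightarrow\calR(P).
\end{equation}
It remains to show that $\sum_j\epsilon_j=o(n)$. Appendix~\ref{app:main} does this for bounded variables and then obtains Theorem~\ref{th:main} by continuity.

We now return to the expression in \cite[eq.~(23)]{HMS}. We denote it by $\calI_{\rm HMS}$ and recall it in Appendix~\ref{app:false}.

\begin{theorem}[the saddle-point expression is not the rate]\label{th:false}
Let the pattern be i.i.d.\ Bernoulli$(p)$, with $0<p<q\le1$. Then $\calI_{\rm HMS}\to-\infty$ as $\sigma^2\to\infty$. In particular, $\calI_{\rm HMS}\ne\calI_1$ for all large $\sigma^2$.
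\end{theorem}

\begin{IEEEproof}
The calculation is in Appendix~\ref{app:false}.
\end{IEEEproof}

The calculation also points to the source of the discrepancy. In \cite[Lemma~1]{HMS}, a random-matrix limit computed for one pattern at a time is used simultaneously for all $2^n$ patterns. These include the pattern that selects the columns most correlated with $\bY$, and at high signal-to-noise ratio the approximation gives that pattern too much weight.

\section{Channel Coding}\label{sec:coding}

By Theorem~\ref{th:main}, the rate depends on $f$ only through $m_a$. Within the class \eqref{pattern}, memory in the pattern therefore changes neither $\calI_1$ nor a difference of two such rates. This recovers the conclusions of \cite[Ths.~4 and~9]{HMS} for that class. After their Theorem~5, the authors of \cite{HMS} conjecture that memoryless patterns are optimal among \emph{all} pattern laws. This follows from the left inequality in \eqref{tele}.

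\begin{theorem}[optimality among all patterns]\label{th:opt}
Let $\bS$ have any law with $\E m_S\to p$. Then $\calI_1\le\calR(P_p)$, with equality for i.i.d.\ Bernoulli$(p)$ patterns.
\end{theorem}

\begin{IEEEproof}
Put $p_n=\E m_S$. The side channel is memoryless, and mutual information is concave in the input law, so
\[
I_0(r)\le\sum_iI(X_i;\sqrt rX_i+Z_i)\le n\,i_{P_{p_n}}(r).
\]
Moreover, $i_{P_{p_n}}(r)\to i_{P_p}(r)$ by Lemma~\ref{lem:cont}. Insert $J_0\le G_0(r)$ in \eqref{tele}, divide by $n$, let $n\to\infty$, and minimize over $r$. Equality for i.i.d.\ patterns is Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

The information rate of the sparse linear model of \cite{HMS} exists and is given by the replica formula, which should replace the saddle-point expression in the applications of that paper. One scalar minimization does most of the work in the proof. Its first-order condition removes the unknown MMSE from the increments, and its minimality yields concentration at the only points where it is needed. Phase transitions and multiple fixed points require no separate treatment.

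\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The proof has three steps. We show that two posterior errors are nearly orthogonal and of nearly constant length, deduce that $\epsilon_j$ is small, and then remove the boundedness and independence assumptions. We use the following textbook facts.
\begin{itemize}
\item \emph{Efron--Stein inequality} \cite[Th.~3.1]{BLM}. If $F$ is a square-integrable function of independent blocks, and $F^{(l)}$ is obtained by resampling block $l$, then $\operatorname{Var}F\le\sum_l\E(F^{(l)}-F)_+^2$.
\item \emph{Relative entropy} \cite{DE}. The divergence $D(\cdot\|\cdot)$ does not increase when the same map is applied to both laws. It is jointly lower semicontinuous under weak convergence. For $w\ge0$ finite, $-\log\int e^{-w}dP=\min_\nu\{\int w\,d\nu+D(\nu\|P)\}$.
\end{itemize}

In the first two steps the $X_i$ are i.i.d.\ with law $P$, and $|X_i|,|\xi|\le\beta$. We fix $\tau\in(0,q)$, and $C$ denotes constants that depend only on $\beta$ and $\tau$. Given data $\calD=\calD_{j,r}$, let $\bX'$ be a sample from the posterior law of $\bX$, drawn conditionally independently of everything else. Then
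\begin{equation}\label{bayes}
(\calD,\bX')\ \text{has the same law as}\ (\calD,\bX).
\end{equation}

\subsection*{Step 1: The posterior errors}

Stack $\ba_1^T,\dots,\ba_j^T$ and $\sqrt r\bm I_n$ into a matrix $\bB$, and stack the corresponding noises into $\bN$. The observations are then $\bB\bX+\bN$. Define
\[
\calE(\bx)=\tfrac12\norm{\bB(\bX-\bx)}^2+\bN^T\bB(\bX-\bx),\qquad
\imath_{j,r}=-\log\int e^{-\calE(\bx)}P^{\otimes n}(d\bx).
\]
The posterior is proportional to $e^{-\calE}P^{\otimes n}$, and $\imath_{j,r}$ is the information density, whose mean is $I_j(r)$.

\begin{lemma}[variance]\label{lem:var}
For $j\le k$ and $r\le2$, we have $\operatorname{Var}\imath_{j,r}\le Cn$.
\end{lemma}

\begin{IEEEproof}
There are at most $3n$ independent blocks, namely $(\ba_l,W_l)$, $Z_i$ and $X_i$. Resample one of them and mark the new quantities by a star. The ratio $e^{-\imath^*}/e^{-\imath}$ is the average of $e^{-(\calE^*-\calE)}$ under the original posterior. By Jensen's inequality, $\imath^*-\imath$ is at most the posterior average of $\calE^*-\calE$. Hence
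\[
\E(\imath^*-\imath)_+^2\le\E\,\Gamma^2,\qquad\Gamma=\calE^*(\bX')-\calE(\bX').
\]
By the Efron--Stein inequality, it suffices to show $\E\Gamma^2\le C$. Put $\bv=\bX-\bX'$.

For the block $Z_i$, we have $\Gamma=\sqrt r(Z_i^*-Z_i)v_i$, and $|v_i|\le2\beta$.

For the block $(\ba_l,W_l)$, $\Gamma$ is the difference of two terms $\frac12(\ba^T\bv)^2+W\ba^T\bv$, where $(\ba,W)$ is the new or the old block. In both cases $\ba^T\bX'$ has the law of $\ba^T\bX$, by \eqref{bayes}. Expanding the fourth power gives $\E(\ba^T\bX)^4\le C$. Thus $\E(\ba^T\bv)^4\le C$, and the Cauchy--Schwarz inequality bounds $\E\Gamma^2$.

For the block $X_i$, let $d=X_i^*-X_i$ and let $\bc$ be column $i$ of $\bB$. Both $|d|$ and $\norm\bc$ are at most $C$, and
\[
\Gamma=d\,\bc^T(\bB\bv+\bN)+\tfrac12d^2\norm\bc^2 .
\]
Here $\bB\bv+\bN$ is the observation vector minus $\bB\bX'$. By \eqref{bayes}, it is standard Gaussian given $\bB$. So again $\E\Gamma^2\le C$.
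\end{IEEEproof}

From now on let $j\le k-\tau n$, $r=r_j$ and $\mu=\mu_j$. By \eqref{foc}, $\tau/(1+\rho)\le r\le1$. Put
\[
\hat\bX=\E[\bX\mid\calD],\qquad\be=\bX-\hat\bX,\qquad\be'=\bX'-\hat\bX .
\]
The idea of the next lemma is that no estimator can have an error much below $\mu$, except with small probability. An estimator whose mean error is close to $\mu$ must then have a concentrated error.

\begin{lemma}[errors at a minimizer]\label{lem:gram}
$\E\big|\frac1n\norm\be^2-\mu\big|+\E\big|\frac1n\be^T\be'\big|\le Cn^{-1/8}$.
\end{lemma}

\begin{IEEEproof}
Let $\delta=n^{-1/4}$. Since $G_j(r+\delta)\ge G_j(r)$ and $\log(1+z)\ge z-z^2/2$ for $z\ge0$, equation \eqref{foc} gives
\begin{equation}\label{gain}
I_j(r+\delta)-I_j(r)\ge\frac{k-j}2\log\Big(1+\frac\delta r\Big)-\frac{n\delta}2\ge\frac{n\delta}2(\mu-C\delta).
\end{equation}
Take a further observation $\bY^+=\sqrt\delta\bX+\bZ^+$ with fresh standard Gaussian noise. Let $\pi(\cdot\mid\calD)$ be its conditional density, and let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. This observation increases the information density by
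\[
F=\log\frac{\varphi(\bZ^+)}{\pi(\bY^+\mid\calD)} .
\]
The sum $\imath_{j,r}+F$ has the law of $\imath_{j,r+\delta}$, because the two side channels enter $\calE$ only through $r+\delta$ and $\sqrt r\bZ+\sqrt\delta\bZ^+$. So $\E F$ is the left side of \eqref{gain}, and Lemma~\ref{lem:var} gives $\E|F-\E F|\le C\sqrt n$.

For $|\theta|\le1$, consider the estimator $\hat\bX+\theta\be'$. It is a function of $(\calD,\bX')$, and its error is $\be_\theta=\be-\theta\be'$. Let
\[
\Lambda=\log\frac{\varphi\big(\bY^+-\sqrt\delta(\hat\bX+\theta\be')\big)}{\pi(\bY^+\mid\calD)}
=F-\frac\delta2\norm{\be_\theta}^2-\sqrt\delta\,\be_\theta^T\bZ^+ .
\]
Given $(\calD,\bX')$, the denominator is the density of $\bY^+$ and the numerator is another probability density. Therefore $\E\Lambda_+\le\E e^\Lambda=1$. By \eqref{gain},
\[
\frac{n\delta}2\Big(\mu-\frac{\norm{\be_\theta}^2}n\Big)\le Cn\delta^2+(\E F-F)+\sqrt\delta\,\be_\theta^T\bZ^++\Lambda .
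\]
As $\bZ^+$ is independent of $\be_\theta$, we have $\E|\be_\theta^T\bZ^+|\le C\sqrt n$. Taking positive parts,
\[
\E\Big(\mu-\frac{\norm{\be_\theta}^2}n\Big)_+\le C\Big(\delta+\frac1{\delta\sqrt n}\Big)\le Cn^{-1/4}.
\]
Given $\calD$, the vectors $\be$ and $\be'$ are i.i.d.\ and centered, so $\frac1n\E\norm{\be_\theta}^2=(1+\theta^2)\mu$. The identity $|z|=z+2(-z)_+$ now yields
\[
\E\Big|\frac{\norm{\be_\theta}^2}n-\mu\Big|\le\theta^2\mu+Cn^{-1/4}.
\]
The choice $\theta=0$ bounds the first term of the lemma. For the second, use $4\theta\,\be^T\be'=\norm{\be_{-\theta}}^2-\norm{\be_\theta}^2$ with $\theta=n^{-1/8}$.
\end{IEEEproof}

\subsection*{Step 2: One more measurement}

\begin{lemma}[the Gaussian bound is tight]\label{lem:eps}
$\max_{j\le k-\tau n}\epsilon_j\to0$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
Since $\mu_j\in[0,\rho]$, it suffices to prove $\epsilon_j\to0$ along any sequence of pairs $(n,j)$ with $n\to\infty$, $j\le k-\tau n$, and $\mu_j$ converging to some $\bar\mu$.

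Write $(\ba,Y,W)$ for $(\ba_{j+1},Y_{j+1},W_{j+1})$, and set $T=\ba^T\be$ and $T'=\ba^T\be'$. Fix $s,s'\in\mathbb R$. Given $(\be,\be')$, the variable $sT+s'T'$ is a sum of $n$ independent centered terms, each of size $O(n^{-1/2})$. Taylor expansion and Lemma~\ref{lem:gram} give
\[
\E e^{\mathrm i(sT+s'T')}=\E\exp\Big(-\frac{\norm{s\be+s'\be'}^2}{2n}\Big)+O(n^{-1/2})\longrightarrow e^{-\bar\mu(s^2+s'^2)/2}.
\]
Thus $(T,T')$ converges in law to a pair $(T_\infty,T'_\infty)$ of independent $\calN(0,\bar\mu)$ variables. The noise $W$ is independent of these pairs.

Given $(\calD,\ba)$, the sample $\bX'$ has the law of $\bX$ and is independent of $Y$. Hence
\[
\Delta_j(r_j)=I(\bX;Y\mid\calD,\ba)
=D\big(P_{\calD,\ba,\bX,Y}\,\big\|\,P_{\calD,\ba,\bX',Y}\big)
\ge D\big(P_{T,T+W}\,\big\|\,P_{T',T+W}\big),
\]
where we applied the map $(\calD,\ba,\bx,y)\mapsto(\ba^T(\bx-\hat\bX),\,y-\ba^T\hat\bX)$. By lower semicontinuity,
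\[
\liminf\Delta_j(r_j)\ge D\big(P_{T_\infty,T_\infty+W}\,\big\|\,P_{T'_\infty,T_\infty+W}\big)=I(T_\infty;T_\infty+W)=\tfrac12\log(1+\bar\mu).
\]
Since $\epsilon_j\ge0$, it follows that $\epsilon_j\to0$.
\end{IEEEproof}

The indices $k-\tau n<j<k$ contribute at most $\tau n\rho/2$ to $\sum_j\epsilon_j$, and $\tau$ is arbitrary. So $\sum_j\epsilon_j=o(n)$. With \eqref{tele} and \eqref{stirling}, this proves the theorem for bounded i.i.d.\ inputs and bounded $\xi$.

\subsection*{Step 3: Unbounded variables and patterns with memory}

\begin{lemma}[continuity]\label{lem:cont}
Let the pair of $k\times n$ matrices $(\bPhi,\tilde\bPhi)$, the pair of inputs $(\bX,\tilde\bX)$ and the standard Gaussian vector $\bW$ be independent, with finite second moments. Put $I=I(\bX;\bPhi\bX+\bW\mid\bPhi)$, and define $\tilde I$ in the same way from $(\tilde\bPhi,\tilde\bX)$. Then
\[
\Big|\sqrt{k+2I}-\sqrt{k+2\tilde I}\,\Big|\le\big(\E\norm{\bPhi\bX-\tilde\bPhi\tilde\bX}^2\big)^{1/2}.
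\]
\end{lemma}

\begin{IEEEproof}
Condition on the matrices, and let $\bV=\bPhi\bX$ and $\tilde\bV=\tilde\bPhi\tilde\bX$. The density of $\bV+\bW$ is $(2\pi)^{-k/2}e^{-\psi/2}$, where
\[
\psi(\by)=-2\log\int e^{-\norm{\by-\bv}^2/2}P_{\bV}(d\bv)=\min_\nu\Big\{\int\norm{\by-\bv}^2\nu(d\bv)+2D(\nu\|P_{\bV})\Big\}.
\]
Every finite candidate in the minimum has the form $\norm{\by-\by_0}^2+c$ with $c\ge0$. Hence $\sqrt\psi$ is $1$-Lipschitz. Now average over the matrices as well. Writing out the entropy of $\bV+\bW$ gives $k+2I=\E\psi(\bV+\bW)$. Entropy is at most cross-entropy, so $k+2\tilde I\le\E\psi(\tilde\bV+\bW)$. Minkowski's inequality yields
\[
\sqrt{k+2\tilde I}\le\sqrt{k+2I}+\big(\E\norm{\bV-\tilde\bV}^2\big)^{1/2},
\]
and the two models can be interchanged.
\end{IEEEproof}

Let the $X_i$ be i.i.d.\ with a law $P$ of second moment $\rho$, and let $\varepsilon>0$. By truncation, choose bounded functions $\tilde X_i$ of $X_i$, with common law $\tilde P$, such that $\E(X_i-\tilde X_i)^2\le\varepsilon^2$. By truncating, centering and rescaling, choose a bounded function $\tilde\xi$ of $\xi$ with mean zero, variance one and $\E(\xi-\tilde\xi)^2\le\varepsilon^2$. The bounds can be taken independent of $n$. Then
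\[
\big(\E\norm{\bPhi\bX-\tilde\bPhi\tilde\bX}^2\big)^{1/2}\le\sqrt k\,(\sqrt\rho+1)\,\varepsilon .
\]
Since $I\le k\rho/2$, Lemma~\ref{lem:cont} gives $|I-\tilde I|/n=O(\varepsilon)$ uniformly in $n$. Its scalar case shows that $|i_P-i_{\tilde P}|=O(\varepsilon)$ uniformly on $(0,q]$. By \eqref{fixed}, this interval contains the minimizers in \eqref{RS} for both laws, so $|\calR(P)-\calR(\tilde P)|=O(\varepsilon)$. We already know that $\tilde I/n\to\calR(\tilde P)$. Letting $\varepsilon\to0$ gives $I/n\to\calR(P)$.

Finally, let $\bS$ satisfy \eqref{pattern}. Take independently a count $N$ distributed as $nm_S$, a count $\tilde N\sim\mathrm{Binomial}(n,p)$, and a uniformly random ordering of the coordinates. Let $\bS$ and $\tilde\bS$ indicate the first $N$ and the first $\tilde N$ coordinates. Then $\bS$ has the prescribed law and $\tilde\bS$ is i.i.d.\ Bernoulli$(p)$. Using the same amplitudes $U_i$ for both inputs,
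\[
\E\norm{\bPhi(\bX-\tilde\bX)}^2=\frac kn\,\sigma^2\,\E|N-\tilde N|=o(n).
\]
By Lemma~\ref{lem:cont}, the two mutual informations differ by $o(n)$. The components of $\tilde\bX$ are i.i.d.\ with law $P_p$, so the proof is complete.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:false}}\label{app:false}

We first recall the expression of \cite[eqs.~(12)--(23)]{HMS}, for $f(m)=m\log\frac p{1-p}$ and $m_a=p$. For $x\in[0,1]$, let $b=b(x)$ be the positive root of
\[
\sigma^2xb^2+[1+\sigma^2(q-x)]\,b=1 .
\]
Put $g=1+\sigma^2xb$ and $P_y=q(1+p\sigma^2)$, and define
\[
\bar I(x)=\frac qx\log g-\log b-\frac{\sigma^2qb}g,\qquad
V(x)=\frac{\sigma^4b^2x^2}{2g^2},\qquad L(x)=\frac{\sigma^2b}{2g^2}.
\]
Let $Q=\sqrt{P_y+q^2\sigma^2S_0}\,Z$, where $S_0\sim\mathrm{Bernoulli}(p)$ and $Z\sim\calN(0,1)$ are independent. Set
\[
t(m)=f(m)-\frac m2\bar I(m)+V(m)P_y,\qquad
h(\gamma,m)=\gamma m+\E\log\big(1+e^{L(m)Q^2-\gamma}\big).
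\]
This $h$ agrees with \cite[eq.~(22)]{HMS}, because $\log(2\cosh\frac z2)=\log(1+e^z)-\frac z2$. Equations (20) of \cite{HMS} say that $(\gamma_\circ,m_\circ)$ is a stationary point of $t+h$, and rule (21) there selects the stationary point of largest value. The asserted rate is
\begin{equation}\label{HMS}
\calI_{\rm HMS}=\tfrac12\sigma^2pq+\mathcal H_2(p)+f(p)-t(m_\circ)-h(\gamma_\circ,m_\circ).
\end{equation}

Fix $\sigma$ for the moment. The function $b$ is smooth and positive on $[0,1]$, so $L$, $L'$ and $t'$ are bounded. For $0<m<1$, the strictly convex function $h(\cdot,m)$ has a unique minimizer $\gamma(m)$. It is determined by $\E K=m$, where $K=(1+e^{\gamma-L(m)Q^2})^{-1}$. This equation shows that $\gamma(m)$ is continuously differentiable, tends to $+\infty$ as $m\to0$, and tends to $-\infty$ as $m\to1$. The function $\phi(m)=t(m)+h(\gamma(m),m)$ has derivative
\[
\phi'(m)=t'(m)+\gamma(m)+L'(m)\,\E[KQ^2],
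\]
which is positive near $0$ and negative near $1$. So $\phi$ attains its maximum in $(0,1)$, and the maximizer gives a stationary point of $t+h$. The selected value is therefore at least $\phi(p)$. For any event $\Omega_0$ of probability $p$, the inequality $\log(1+e^z)\ge z\mathbf 1_{\Omega_0}$ now gives
\begin{equation}\label{trial}
t(m_\circ)+h(\gamma_\circ,m_\circ)\ge t(p)+L(p)\,\E[Q^2\mathbf 1_{\Omega_0}].
\end{equation}

Let $\sigma\to\infty$. Since $p<q$, we have $\sigma^2b(p)\to1/(q-p)$ and $g(p)\to q/(q-p)$. Consequently,
\[
V(p)\to\frac{p^2}{2q^2},\qquad L(p)\to\frac{q-p}{2q^2},\qquad\bar I(p)=O(\log\sigma).
\]
Also $Q/\sigma\to Q_\infty=\sqrt{pq+q^2S_0}\,Z$ in $L^2$. Choose $\Omega_0=\{Q_\infty^2>c\}$, with $c$ such that this event has probability $p$. The event $\{S_0=1\}$ also has probability $p$, so
\[
\kappa:=\E[Q_\infty^2\mathbf 1_{\Omega_0}]-\E[Q_\infty^2S_0]=\E\big[(Q_\infty^2-c)(\mathbf 1_{\Omega_0}-S_0)\big]>0 .
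\]
Indeed, the last integrand is nonnegative, and it is positive on $\Omega_0\cap\{S_0=0\}$, which has positive probability. Since $\E[Q_\infty^2S_0]=pq(p+q)$, relations \eqref{HMS} and \eqref{trial} give
\[
\limsup_{\sigma\to\infty}\frac{\calI_{\rm HMS}}{\sigma^2}
\le\frac{pq}2-\frac{p^3}{2q}-\frac{q-p}{2q^2}\big[pq(p+q)+\kappa\big]
=-\frac{(q-p)\kappa}{2q^2}<0 .
\]
Thus $\calI_{\rm HMS}\to-\infty$, whereas $\calI_1\ge0$.\hfill\IEEEQED

\end{document}
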